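# The Triogram: Boundary Locking and Minimax Estimation From Scattered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized triogram of Koenker and Mizera fits a continuous piecewise linear function on the Delaunay triangulation of the design points, penalizing the total variation of its gradient. Hu, Green and Tibshirani proved near-minimax rates for its piecewise constant counterpart, the Voronoigram, and anticipated that the triogram would behave similarly. We show that this depends on the shape of the domain. For random design on any planar convex body, the worst-case squared error of the optimally tuned triogram, over bounded functions whose gradient has bounded variation, has exact order $(\ell_n^2/n)^{2/5}$. Here $\ell_n$ is the length of the longest chord that cuts off area $1/n$. The triogram therefore attains the minimax rate $n^{-2/3}$ if and only if the domain is strongly convex. On a square its rate is $n^{-2/5}$ even for a quadratic function, which is slower than the Voronoigram. A polynomial loss persists on the cube in every dimension. We then give a modification of the penalty, with no new tuning parameter, that is minimax rate optimal on every convex body: exactly in dimensions two and three, and up to log factors in all higher dimensions.

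## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a convex body, and suppose that we observe
$$
y_i=f_0(x_i)+z_i,\qquad i=1,\dots,n, \tag{1}
$$
at random points $x_i\in\Omega$. We measure the regularity of $f_0$ by the total variation (TV) of its gradient,
$$
J(f;U)=|D^2f|(\operatorname{int}U),
$$
the total mass of the distributional Hessian in Frobenius norm. For smooth $f$ this is $\int_U\|D^2f\|$. It is also finite for functions with creases. The class of interest is
$$
\mathcal F=\{f:\ J(f;\Omega)\le1,\ \|f\|_{L^\infty(\Omega)}\le1\}.
$$

### 1.1 The triogram

Let $K$ be the convex hull of the design points. Let $\mathcal S_n$ be the space of continuous functions on $K$ that are affine on each Delaunay simplex. A member of $\mathcal S_n$ is determined by its values at the design points, and we identify it with that vector. Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$, and abbreviate $J(g)=J(g;K)$. The *triogram* (Koenker and Mizera, 2004) is
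$$
\hat g_\lambda=\operatorname*{argmin}_{g\in\mathcal S_n}\ \|y-g\|_n^2+\lambda J(g). \tag{2}
$$
It was introduced for $d=2$. We use the same name in all dimensions.

Hu, Green and Tibshirani (2022) studied the analogous estimator of one lower order, the Voronoigram, which is constant on Voronoi cells and penalizes TV itself. They showed that, once its small weights are clipped, it attains the minimax rate $n^{-1/d}$ for bounded functions of bounded variation, up to log factors. They closed by singling out the triogram as the likely piecewise linear counterpart. We determine when it is one.

### 1.2 Why does the boundary matter?

Here is a heuristic for $d=2$. A function in $\mathcal S_n$ is affine along each edge of $K$. These edges can be much longer than the typical spacing $n^{-1/2}$, and in a square some have length of order one.

Suppose that $f_0$ is far from affine along a hull edge of length $\ell$. A fit that catches up with $f_0$ within distance $w$ of this edge pays about $\ell w$ in squared error and $\ell/w$ in penalty. The best choice is $w=\sqrt\lambda$, so the squared bias is $\ell\sqrt\lambda$ instead of the usual $\lambda$. Borrowing a term from finite elements, we call this *boundary locking*. The variance is of order $(n\lambda)^{-2}$, and balancing the two terms gives $(\ell^2/n)^{2/5}$.

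### 1.3 Summary of contributions

- We find the worst-case rate of the triogram on every planar convex body, with no logarithmic gap (Theorem 1). The lower bound holds for all $\lambda$ simultaneously, so no tuning rule avoids it.
- We deduce that the planar triogram is minimax rate optimal exactly on strongly convex domains. Every exponent between $2/5$ and $2/3$ occurs for some domain (Corollary 1).
- On the cube, the domain used by Hu et al. (2022), the triogram misses the minimax rate by a power of $n$ in every dimension, already for a quadratic $f_0$ (Theorems 1 and 2).
- We define a *restricted triogram* and prove that it is minimax rate optimal on every convex body, in both empirical and population loss, up to log factors when $d\ge4$ (Theorem 3).

### 1.4 Related work

**Higher-order TV regularization.** The univariate theory is due to Mammen and van de Geer (1997) and Tibshirani (2014). Sadhanala et al. (2021) obtain minimax rates on lattices for discrete TV classes, with the same exponents as in (5) below. Pourya, Goujon and Unser (2022) develop (2) computationally in general dimension.

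The closest statistical work is the thesis of Hu (2023), where (2) is called the Delaunaygram. As we understand it, the upper bounds there assume that the discrete penalty of the sampled values of $f_0$ is controlled, the lower bounds concern the continuum class, and the passage between the two is left open. Our results show that this passage fails for the unmodified penalty and succeeds for the restricted one. Ambrosio, Brena and Conti (2023) study piecewise affine approximation in Hessian variation on purpose-built meshes.

**Geometry and tools.** The role of caps of area $1/n$ in random convex hulls is classical (Bárány and Larman, 1988). Rates that depend on the domain also occur in convex regression (Han and Wellner, 2016), where polytopes are the favorable case. Restricted Delaunay complexes come from computational geometry (Edelsbrunner and Shah, 1997).

We take weight clipping from Hu et al. (2022), and comparison along graph paths from that paper and Padilla et al. (2020). Control of interpolation error by the circumradius appears in Kobayashi and Tsuchiya (2013). Our treatment of the noise uses dyadic piecewise polynomials, in the tradition of Birman and Solomjak (1967); see also DeVore et al. (2025).

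## 2 Methods and basic properties

Throughout we make the following *standard assumptions*.

- $\Omega$ is a fixed compact convex set with the origin in its interior.
- The $x_i$ are i.i.d. from a distribution $P$ on $\Omega$ whose density is bounded away from $0$ and $\infty$.
- The $z_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ fixed, and are independent of the design.

Positive constants $c,C$ depend only on $\Omega$, $\sigma$ and the density bounds, and may change from line to line. All statements are for sufficiently large $n$. We write $|\cdot|$ for volume of the appropriate dimension, and set
$$
h=n^{-1/d},\qquad \rho=h\log n,\qquad \Omega_n=(1-\rho)\Omega .
$$

### 2.1 TV representation

For $g\in\mathcal S_n$, the Hessian is concentrated on the interior facets $F$ of the triangulation. Hence
$$
J(g)=\sum_F|F|\,\|[\nabla g]_F\|,
$$
where $[\nabla g]_F$ is the jump of the gradient across $F$. The jump is normal to $F$, so its norm is the absolute value of a linear function of $d+2$ coordinates of $g$. Thus (2) is a generalized lasso problem.

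### 2.2 The restricted triogram

Call an interior facet *retained* if both simplices containing it have their circumcenters in $\Omega$. Equivalently, its dual Voronoi edge lies in $\Omega$. This rule parallels the Voronoigram, whose cells are intersected with $\Omega$. Define
$$
J^\circ(g)=\sum_{F\text{ retained}}\max\{|F|,h^{d-1}\}\,\|[\nabla g]_F\|,\qquad
\tilde g_\lambda=\operatorname*{argmin}_{g\in\mathcal S_n}\ \|y-g\|_n^2+\lambda J^\circ(g). \tag{3}
$$
This is again a generalized lasso in $n$ variables, obtained by deleting and rescaling rows of the penalty matrix.

To predict at $x\in\Omega$, take a simplex containing the point of $\Omega_n$ nearest to $x$. Evaluate the corresponding affine piece of $\tilde g_\lambda$ at $x$, and truncate to $[-1,1]$. Call the result $\tilde f_\lambda(x)$. On $\Omega_n$ this is just the truncation of $\tilde g_\lambda$. On the negligible event $\Omega_n\not\subset K$, put $\tilde f_\lambda=0$.

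### 2.3 Chords of a planar domain

For $d=2$, a *chord* is the intersection of $\Omega$ with a line. Let $\ell_n$ be the greatest length of a chord that cuts off area $1/n$ from $\Omega$.

**Lemma 1.** *A chord that cuts off area $v\ge0$ has length at most*
$$
2\ell_n\max\{1,nv\}. \tag{4}
$$
*Moreover, $\ell_n\ge cn^{-1/3}$.*

We call $\Omega$ *strongly convex* if, for some $c>0$, every chord of length $t$ cuts off area at least $ct^3$ on each side. For a $C^2$ boundary, this means that the curvature is everywhere positive.

## 3 Estimation theory

The benchmark is
$$
\psi_n=\max\{n^{-4/(4+d)},\,n^{-2/d}\}. \tag{5}
$$
The next bound is standard, and is included for completeness. All proofs are in the appendices.

**Proposition 1.** *The minimax risk over $\mathcal F$ is at least $c\psi_n$, in both squared $\|\cdot\|_n$ loss and squared $L^2(P)$ loss.*

### 3.1 The exact rate in the plane

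**Theorem 1.** *Let $d=2$, and put*
$$
r_n=(\ell_n^2/n)^{2/5},\qquad \lambda_n=(r_n/\ell_n)^2 .
$$

*(a) For every $f_0\in\mathcal F$,*
$$
\mathbb E\big[\|\hat g_{\lambda_n}-f_0\|_n^2+\lambda_nJ(\hat g_{\lambda_n})\big]\le Cr_n .
$$

*(b) There is $f_0\in\mathcal F$, possibly depending on $n$, such that*
$$
\mathbb P\Big(\inf_{\lambda\ge0}\|\hat g_\lambda-f_0\|_n^2\ge cr_n\Big)\ge c .
$$
*If $\partial\Omega$ contains a segment, one can take $f_0(x)=c_0\|x\|^2$ for a fixed $c_0>0$.*

**Corollary 1.** *For $d=2$, the worst-case risk of the optimally tuned triogram is $O(n^{-2/3})$ if and only if $\Omega$ is strongly convex. It has order $n^{-2/5}$ whenever $\partial\Omega$ contains a segment. On the unit $\ell_q$ ball, $2\le q<\infty$, it has order*
$$
n^{-\frac{2(q+3)}{5(q+1)}} .
$$

**Remark 1.** Functions in $\mathcal F$ have uniformly bounded TV. By Corollary 1 of Hu et al. (2022), their clipped Voronoigram therefore has risk $n^{-1/2}$ over $\mathcal F$ on the square, up to log factors. On that domain the piecewise constant method beats the piecewise linear one by a power of $n$, on the class for which the latter was designed.

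**Remark 2.** The loss is not confined to the points next to the hull. On the square the proof locates it in a layer of width $n^{-2/5}$, which is $n^{1/10}$ times the typical spacing of the design.

### 3.2 General dimension

Locking causes a polynomial loss in every dimension.

**Theorem 2.** *Let $d\ge3$, $\Omega=[-1,1]^d$ and $f_0(x)=c_0\|x\|^2$, with $c_0>0$ fixed so that $f_0\in\mathcal F$. With probability at least $c$,*
$$
\inf_{\lambda\ge0}\|\hat g_\lambda-f_0\|_n^2\ge c\,n^{-4/(3d)}(\log n)^{-d/3}.
$$

The restricted triogram removes this loss, whatever the shape of the domain.

**Theorem 3.** *Let $d\ge2$ and let $\Omega$ be any convex body. Put $\lambda^\circ_n=\psi_n$ for $d\le3$, and $\lambda_n^\circ=\psi_n(\log n)^{d+3}$ for $d\ge4$. With $\lambda=\lambda_n^\circ$,*
$$
\sup_{f_0\in\mathcal F}\ \mathbb E\big[\|\tilde g_\lambda-f_0\|_n^2+\|\tilde f_\lambda-f_0\|_{L^2(P)}^2\big]\le C\lambda_n^\circ .
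$$

### 3.3 Analysis: upper bounds

Let $\mathcal J$ denote either $J$ or $J^\circ$, and let $\hat g$ be the corresponding estimator. Define
$$
\mathcal Z=\sup_{u\in\mathcal S_n}\Big\{2\langle z,u\rangle_n-\|u\|_n^2-\tfrac\lambda2\mathcal J(u)\Big\}.
$$
By strong convexity, the criterion at any $g\in\mathcal S_n$ exceeds its minimum by at least $\|\hat g-g\|_n^2$. Rearranging and using $\mathcal J(\hat g-g)\le\mathcal J(\hat g)+\mathcal J(g)$ gives
$$
\|\hat g-f_0\|_n^2+\tfrac\lambda2\mathcal J(\hat g)\le\|g-f_0\|_n^2+\tfrac{3\lambda}2\mathcal J(g)+\mathcal Z. \tag{6}
$$

Put $\rho_0=h(\log n)^{3/4}$, so that $\rho_0=o(\rho)$. Let $\mathcal E$ be the event that every open ball of radius $r\ge\rho_0$ contains at most $Cnr^d$ design points, and at least $cnr^d$ if it lies in $\Omega$. Since $n\rho_0^d\ge(\log n)^{3/2}$, Chernoff bounds over a net of balls give $\mathbb P(\mathcal E^c)\le n^{-10}$. As $\mathcal Z\le\|z\|_n^2$, the event $\mathcal E^c$ contributes negligibly to $\mathbb E\mathcal Z$.

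**Lemma 2.** *(a) If $d=2$, $\mathcal J=J$ and $\lambda=\lambda_n$, then $\mathbb E\mathcal Z\le Cr_n$. (b) If $\mathcal J=J^\circ$ and $\lambda=\lambda_n^\circ$, then $\mathbb E\mathcal Z\le C\lambda_n^\circ$.*

It remains to choose $g$ in (6). Write $If\in\mathcal S_n$ for the interpolant of $f$. For the restricted penalty, interpolation is stable on average, although a random triangulation contains very badly shaped simplices.

**Lemma 3.** *For $f\in C^2(\mathbb R^d)$,*
$$
\mathbb E[J^\circ(If)1_{\mathcal E}]\le C\int_\Omega\ \sup_{B(x,\rho)}\|D^2f\|\,dx .
$$

For the unrestricted penalty, we first deform $f_0$ so that it becomes affine near each hull edge, and interpolate afterwards.

**Lemma 4.** *Let $d=2$ and $f_0\in\mathcal F$. There is $g\in\mathcal S_n$, depending only on $f_0$ and the design, with $\mathbb E[\|g-f_0\|_n^2+\lambda_nJ(g)]\le Cr_n$.*

Theorem 1(a) follows at once from (6), Lemma 2(a) and Lemma 4.

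### 3.4 Analysis: lower bounds

The first lemma rules out small $\lambda$.

**Lemma 5.** *Fix $\beta>0$, and let $s=s_n\to0$ with $s\ge\rho$. With probability at least $1-\beta$, for all $\lambda\ge0$,*
$$
\|\hat g_\lambda-f_0\|_n\ge c(ns^d)^{-1/2}-C_\beta\lambda s^{-2}.
$$

The second is used to rule out large $\lambda$. It says that an error on the hull spreads inward unless the penalty is large.

**Lemma 6.** *Let $u=g-f_0$, with $g\in\mathcal S_n$ and $f_0$ smooth. Let $F'$ be a measurable subset of a facet of $K$ on which $|u|\ge\alpha>0$. Let $\nu$ be a unit vector whose component normal to that facet is at least $c_1>0$, and suppose that $F'+(0,c_1]\nu\subset\operatorname{int}K$. If $L\ge\max\{J(u;K),|F'|\}$, then*
$$
\big|\{x\in F'+(0,c_1]\nu:\ |u(x)|\ge\alpha/4\}\big|\ge c(\alpha,c_1)\,|F'|^2/L .
$$

## 4 Discussion

An exact TV representation is not enough for statistical optimality. The fitted space must also approximate the target class without inflating the penalty. The Delaunay space does so in the interior. In the plane it does so up to the boundary, to the accuracy needed for the minimax rate, precisely when the domain is strongly convex. The restriction in (3) removes the dependence on the domain.

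Three questions are not settled here. We do not claim that the exponent in Theorem 2 is sharp. We have not determined the correct log factor in Theorem 3 for $d\ge4$. Finally, Theorems 1 and 2 concern error at the design points, and we have not proved corresponding statements for $L^2(P)$ error.

## Appendix A. Added details and proofs for Section 2

Fix $r_0,R_0$ with $B(0,2r_0)\subset\Omega\subset B(0,R_0)$. Almost surely the design points and the origin are in general position. Delaunay simplices then correspond to Voronoi vertices, and interior facets to bounded Voronoi edges. A simplex $T$ has circumcenter $o_T$, circumradius $R_T$ and diameter $D_T$. Its open circumball contains no design point.

### A.1 Proof of Lemma 1

Fix a direction. Let $\phi(t)$, $0\le t\le Y$, be the length of the chord at depth $t$ from a supporting line. The function $\phi$ is concave. Let $t_n$ be the depth that cuts off area $1/n$, so that $\phi(t_n)\le\ell_n$.

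We have $t_n\le Y/2$. Otherwise, dilating this cap by $2$ about a point of depth zero would cover $\Omega$, giving $|\Omega|\le4/n$. By concavity,
$$
\phi(t)\le2\phi(t_n)\qquad\text{for }t\le t_n. \tag{7}
$$
Now let $t>t_n$ cut off area $v$, and put $M=\max_{[0,t]}\phi$. Then $1/n\le t_nM$ and $v\ge tM/2$. Hence $\phi(t)\le(t/t_n)\phi(t_n)\le2nv\ell_n$. This proves (4).

For the last claim, divide $\partial\Omega$ into $m=\lceil n^{1/3}\rceil$ arcs subtending equal angles at the origin. The endpoints of each arc are at distance of order $1/m$. Along some arc the tangent turns by at most $2\pi/m$, and the line through its endpoints cuts off area at most $Cm^{-3}$. Now apply (4). ∎

### A.2 Facts about approximation

Call a compact convex set *$s$-round* if it has diameter at most $Cs$ and contains a ball of radius $cs$. If $U$ is compact and convex with $B(0,r_0)\subset U\subset\Omega$, then $U\cap B(x,s)$ contains a ball of radius $cs$ for all $x\in U$ and $s\le C$. To see this, shrink $B(0,r_0)$ toward $x$.

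**(P)** If $U$ is $s$-round and $u$ is continuous on $U$, there is an affine $A$ with $\|u-A\|_{L^1(U)}\le Cs^2J(u;U)$. If $d=2$, there is an affine $A$ with $\|u-A\|_{L^\infty(U)}\le CJ(u;U)$. For $u\in W^{2,1}$ these are Lemma 4.3.8 and Proposition 4.3.2 of Brenner and Scott (2008). The general case follows by dilation and mollification.

**(A)** If $A$ is affine and $U$ is compact and convex, then $|A|\ge\frac12\max_U|A|$ on the copy of $U$ shrunk by the factor $1/4$ toward a maximizer. In particular, if $U$ is $s$-round, then $|A|\le Cs^{-d}\|A\|_{L^1(U)}$ within distance $Cs$ of $U$.

**Lemma 7.** *For $f_0\in\mathcal F$ and $0<w\le1$, there is $f\in C_c^\infty(\mathbb R^d)$ with*
$$
\|f-f_0\|_{L^2(\Omega)}^2\le Cw^2,\qquad\|f\|_\infty\le C,\qquad\|\nabla f\|_\infty\le C/w,
$$
*and such that $\int\sup_{B(x,aw)}\|D^2f\|\,dx\le C(1+a)^d$ for all $a>0$.*

*Proof.* A slight dilation and mollification gives a smooth $f_1$ on $\Omega$ with $\|f_1\|_\infty\le1$, $J(f_1;\Omega)\le2$ and $\|f_1-f_0\|_{L^2(\Omega)}\le w$. Stein's extension operator is bounded on both $W^{2,1}$ and $L^\infty$ (Stein, 1970, Chapter VI, Theorem 5). After a cutoff, it gives a compactly supported extension $f_2$ with $\|f_2\|_\infty+\|D^2f_2\|_{L^1}\le C$.

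Let $f$ be the convolution of $f_2$ with an even mollifier of radius $w$. Then $\|f-f_2\|_{L^1}\le Cw^2$, which with the sup bound gives the $L^2$ bound. The other claims follow from the convolution formula, in particular from $\|D^2f(x)\|\le Cw^{-d}\int_{B(x,w)}\|D^2f_2\|$. ∎

### A.3 Facts about the triangulation

Call a Delaunay simplex $T$ *regular* if its circumball contains a ball of radius $\kappa\min\{R_T,1\}$ that lies in $\Omega$. Here $\kappa>0$ is a small constant, chosen so that the next lemma holds.

**Lemma 8.** *$T$ is regular if $o_T\in\Omega$, or if its open circumball meets a segment $[0,x_i]$.*

*Proof.* In the first case, shrink $B(0,r_0)$ toward $o_T$.

In the second case, $x_i$ is not in the open circumball. So the segment from $x_i$ to $0$ enters the ball at a point $x\in\Omega$ of its boundary, where the inner unit normal $e$ satisfies $\langle e,-x\rangle\ge0$. Every $\xi\in B(r_0e,r_0/2)\subset\Omega$ has $\langle\xi-x,e\rangle\ge r_0/2$ and $\|\xi-x\|\le2R_0$.

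For $t>0$, the point $x+t(\xi-x)$ lies in the circumball when $t\|\xi-x\|^2<2R_T\langle\xi-x,e\rangle$. Taking $t=\min\{1,r_0R_T/(8R_0^2)\}$ gives the required ball. ∎

On $\mathcal E$, no empty ball of radius $\rho_0$ lies in $\Omega$. This has two consequences.

**(G1)** Every point of $\Omega$ is within $C\rho_0$ of a design point, and every regular simplex has $R_T\le C\rho_0$.

**(G2)** $\Omega_n\subset\operatorname{int}K$, and every simplex meeting $\Omega_n$ has its circumball inside $\Omega$. In particular, such simplices are regular, every facet meeting $\Omega_n$ is retained, and $B(0,r_0)\subset K$.

For (G2), note that $B(x,2r_0\rho)\subset\Omega$ when $x\in\Omega_n$. No half of this ball is empty, so $x\in\operatorname{int}K$. If a simplex containing $x$ had $R_T\ge\rho_0$, shrinking its circumball toward $x$ would give an empty ball of radius $\rho_0$ inside $\Omega$. So its circumball lies in $B(x,2\rho_0)\subset\Omega$.

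**Lemma 9.** *For measurable $\Phi\ge0$,*
$$
\mathbb E\sum_{T\text{ regular},\,R_T\le1}\Phi(o_T,R_T)\frac{R_T^d}{|T|}
\le Cn^{d+1}\int_{\mathbb R^d}\int_0^1\Phi(o,R)R^{d^2-1}e^{-cnR^d}\,dR\,do .
$$
*The same holds for a Poisson process with intensity $nP$.*

*Proof.* Given $d+1$ points whose circumball satisfies the regularity condition and has radius $R\le1$, that ball is empty with probability at most $e^{-cnR^d}$. Write the points as $o+Ru_0,\dots,o+Ru_d$ with unit vectors $u_k$. By the spherical Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.3.1), the Jacobian is
$$
d!\,R^{d^2-1}|\operatorname{conv}(u_0,\dots,u_d)|.
$$
The last factor equals $|T|/R^d$, and cancels the weight. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Lemma 3

Let $v$ be a vertex of $T$. The barycentric coordinates of $T$ have gradients of norm at most $CR_T^{d-1}/|T|$. Taylor expansion at $v$ therefore gives
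$$
\|\nabla(If)|_T-\nabla f(v)\|\le C\frac{R_T^{d+1}}{|T|}\sup_T\|D^2f\| .
$$
For a retained facet $F$, apply this to both adjacent simplices, with $v\in F$. Both are regular by Lemma 8, and $|F|\le CR_T^{d-1}$ for each. On $\mathcal E$, (G1) gives
$$
J^\circ(If)\le C\sum_{T:\,o_T\in\Omega,\ R_T\le\rho}\max\{R_T,h\}^{d-1}R_T\,\frac{R_T^d}{|T|}\sup_{B(o_T,\rho)}\|D^2f\| .
$$
The claim follows from Lemma 9, because
$$
n^{d+1}\int_0^\infty\max\{R,h\}^{d-1}R^{d^2}e^{-cnR^d}\,dR\le Cn^{d+1}h^{d^2+d}=C.\qquad∎
$$

### B.2 Proof of Lemma 4

Put $w=\sqrt{\lambda_n}=\ell_n^{-1/5}n^{-2/5}$. By Lemma 1,
$$
r_n=\ell_nw,\qquad cn^{-2/5}\le w\le Cn^{-1/3},\qquad w\le C\ell_n. \tag{8}
$$

**Step 1: regular triangles along segments.** We claim that, on an event $\mathcal E'\subset\mathcal E$ of probability at least $1-2n^{-10}$,
$$
\sum_{T\text{ regular},\ T\cap S\ne\emptyset}R_T\le Cw\quad\text{for every segment }S\text{ of length at most }w. \tag{9}
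$$

Tile the plane by squares $q$ of side $h$. Let $Y_q$ be the sum of $R_T/h$ over the regular triangles that meet $q$ and have $R_T\le\rho$. It depends only on the points within $2\rho$ of $q$. On $\mathcal E$ there are $O(\log^2n)$ such points, hence $O(\log^2n)$ such triangles by planarity. So $Y_q=Y_q':=\min\{Y_q,\log^4n\}$ on $\mathcal E$.

Replace the design by a Poisson process with intensity $nP$. Since $R_T^2/|T|\ge c$, Lemma 9 gives
$$
\mathbb EY_q'\le Cn^3\int_0^\infty(R/h)(R+h)^2R^3e^{-cnR^2}\,dR\le C.
$$
Color the squares with $O(\log^2n)$ colors so that the $Y'_q$ of each color are independent. Fix a family of $O(w/h)$ squares. By Hoeffding's inequality within each color, the sum of its $Y_q'$ exceeds $Cw/h$ with probability at most
$$
C\log^2n\cdot\exp\{-c(w/h)/\log^{12}n\}.
$$
This is smaller than any power of $n$, since $w/h\ge cn^{1/10}$.

Rounding endpoints to $h\mathbb Z^2$ shows that $O(n^2)$ such families suffice to cover every relevant segment. Conditioning the process to have $n$ points multiplies probabilities by at most $C\sqrt n$. This proves (9).

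The diameter of a triangle is at most the sum of its horizontal and vertical extents. Integrating (9) over horizontal and vertical segments therefore gives
$$
\sum_{T\text{ regular},\ T\cap B\ne\emptyset}R_TD_T\le Cw^2\quad\text{for every disc }B\text{ of radius }O(w). \tag{10}
$$
Off $\mathcal E'$ we take $g=0$. From now on we work on $\mathcal E'$.

**Step 2: the deformation.** Take $f$ from Lemma 7. Let $v_k$ be the vertices of $K$ in cyclic order, and let $e_k=[v_k,v_{k+1}]$. Call $[0,v_k]$ a *spoke* and $\operatorname{conv}(0,e_k)$ a *sector*.

Let $\gamma$ and $H$ be the functions that are linear on each sector, with $\gamma(v_k)=1$ and $H(v_k)=f(v_k)$. Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
$$
u=H-f,\qquad G=f+\eta\Big(\frac{1-\gamma}w\Big)u,\qquad g=IG .
$$
Note that $|u|\le C$ on $K$. By (G2) and Lemma 8, a triangle that is not regular misses $(1-w)K$, and its interior misses all spokes. Hence $G$ is affine on every such triangle.

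Let $\theta$ be the largest angle of a triangle $T$, so that $\sin\theta=D_T/(2R_T)$. Considering difference quotients along the two sides at this angle gives, for any vector $a$,
$$
\|\nabla g|_T-a\|\le\frac{4R_T}{D_T}\operatorname*{ess\,sup}_T\|\nabla G-a\|.
$$
For each interior edge, apply this to both adjacent triangles, with $a$ the value of $\nabla G$ at a point of the edge off the spokes. Writing $\operatorname{osc}$ for essential oscillation, we obtain
$$
J(g)\le12\sum_{T\text{ regular}}R_T\operatorname{osc}(\nabla G;T). \tag{11}
$$

**Step 3: estimates in the boundary layer.** Divide $\partial K$ into arcs $\Gamma_j$ with lengths in $[w,2w]$. Let $B_j$ be the intersection of $K$ with a disc of radius $Cw$ centered on $\Gamma_j$. Choose $C$ so that $B_j$ contains $\{tx:x\in\Gamma_j,\ 1-2w\le t\le1\}$ and all regular triangles meeting that set.

By convexity of $K$, these discs have bounded overlap, and each spoke meets $O(1)$ of them. With $m_j=\sup_{B_j}\|D^2f\|$, Lemma 7 gives
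$$
\sum_jm_j\le C/w^2,\qquad\int_{\partial K}\|D^2f\|\le C/w .
$$

Let $\zeta_k$ and $q_k$ be the gradients of $\gamma$ and $H$ on sector $k$. The $\zeta_k$ are the vertices of the polar body of $K$, which lies in the disc of radius $1/r_0$. Hence
$$
\|\zeta_k\|\le C,\qquad\sum_k\|\zeta_k-\zeta_{k-1}\|\le C. \tag{12}
$$

Put $\beta_k=f(v_k)-\langle\nabla f(v_k),v_k\rangle$, so that $|\beta_k|\le C/w$. The vector $q_k-\nabla f(v_k)-\beta_k\zeta_k$ is orthogonal to $v_k$. Its inner product with $v_{k+1}-v_k$ is the Taylor remainder
$$
f(v_{k+1})-f(v_k)-\langle\nabla f(v_k),v_{k+1}-v_k\rangle.
$$
The sine of the angle between $v_k$ and $e_k$ is at least $r_0/R_0$. So this vector has norm at most $C\int_{e_k}\|D^2f\|$. The same argument applies to $q_{k-1}-\nabla f(v_k)-\beta_k\zeta_{k-1}$ and $e_{k-1}$. Subtracting and summing gives
$$
\sum_k\|q_k-q_{k-1}\|\le C/w. \tag{13}
$$
It follows that $\sum_j\operatorname{osc}(\nabla u;B_j)\le C/w$.

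Integration along horizontal and vertical lines gives $\int_{\partial K}\|\nabla f\|\le C\int\|D^2f\|\le C$. Also,
$$
|e_k|\,\|q_k\|\le C\big(|e_k|+|f(v_{k+1})-f(v_k)|\big).
$$
Therefore $\int_{\partial K}\|\nabla u\|\le C$. Define
$$
a_j'=\operatorname*{ess\,sup}_{B_j}\|\nabla u\|,\qquad a_j=\sup_{B_j}|u|,\qquad X=\int_{\partial K}|u|.
$$
We have $a_j'\le\operatorname{osc}(\nabla u;B_j)+w^{-1}\int_{\Gamma_j}\|\nabla u\|$ and $a_j\le Cwa_j'+w^{-1}\int_{\Gamma_j}|u|$. Thus
$$
\sum_ja_j'\le C/w,\qquad\sum_ja_j\le C(1+X/w).
$$

We now bound (11), in which $\nabla G$ varies for three reasons.

- The variation of $\nabla f$ contributes at most $C$. To see this, cover $K$ by discs of radius $w$ with bounded overlap, and use (10) and Lemma 7.
- Off the spokes, $\|D^2(G-f)\|\le C(m_j+a_j'/w+a_j/w^2)$ on $B_j$. By (10), this contributes at most $C(1+X/w)$.
- Across spoke $k$, the gradient jumps by at most $\|q_k-q_{k-1}\|+Cw^{-1}\|\zeta_k-\zeta_{k-1}\|$, and only along a segment of length $O(w)$. By (9), (12) and (13), the jumps contribute at most $C$.

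So $J(g)\le C(1+X/w)$. Each $B_j$ contains at most $Cnw^2$ design points and $a_j\le C$, so $\|g-f\|_n^2\le Cw^2\sum_ja_j$. Together,
$$
\|g-f\|_n^2+w^2J(g)\le C(w^2+wX). \tag{14}
$$

**Step 4: the length of hull edges.** Let $O_k$ be the disc with diameter $e_k$. On $e_k$, the function $H$ is the linear interpolant of $f$. Hence (P) gives $\sup_{e_k}|u|\le C\int_{O_k}\|D^2f\|$.

Let $\tau(x)=\max\{|e_k|:x\in O_k\}$, with $\tau(x)=0$ if there is no such $k$. The edges with $x\in O_k$ lie within distance $\tau(x)$ of $x$. By convexity their total length is at most $2\pi\tau(x)$. Therefore
$$
X\le C\int\tau(x)\|D^2f(x)\|\,dx. \tag{15}
$$

Fix $x$ and $t\le\operatorname{diam}\Omega$, and suppose that $t<\tau(x)\le2t$. Some hull edge $e$ within distance $2t$ of $x$ then subtends an angle at least $ct$ at the origin. Partition the plane into equal cones at the origin, with opening angle a small multiple of $t$. The edge $e$ crosses one of these cones completely. That cone belongs to a deterministic list of $O(1)$ cones, since $e$ avoids $B(0,r_0)$.

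Let $b,b'$ be the points where the two rays of this cone meet $\partial\Omega$. Then $\|b-b'\|\ge ct$. If $t\ge C\ell_n$, Lemma 1 shows that $[b,b']$ is a chord through the interior of $\Omega$, and that the cap on its far side from the origin has area at least $ct/(n\ell_n)$.

Every interior point of this cap has the form $s\xi$ with $s>1$ and $\xi\in[b,b']$. It therefore lies beyond the line of $e$, so the cap contains no design point in its interior. Consequently
$$
\mathbb P(\mathcal E',\ t<\tau(x)\le2t)\le Ce^{-ct/\ell_n}\qquad(t\ge C\ell_n).
$$
Summing over dyadic $t$ gives $\mathbb E[\tau(x)1_{\mathcal E'}]\le C\ell_n$. By (15), $\mathbb E[X1_{\mathcal E'}]\le C\ell_n$. The lemma now follows from (8), (14) and $\mathbb E\|f-f_0\|_n^2\le Cw^2$. ∎

### B.3 Connectivity of the restricted complex

**Lemma 10.** *There is a deterministic set $\Xi\subset\Omega$ with $|\Xi|\le C\rho^2$ such that the following holds on $\mathcal E$. For every design point $x\notin\Xi$, some simplex containing $x$ is joined to a simplex meeting $\Omega_n$ by a chain of simplices inside $B(x,C\rho)$, consecutive ones sharing a retained facet.*

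*Proof.* **The exceptional set.** Let $\gamma_\Omega$ be the gauge of $\Omega$, which is convex and Lipschitz. Put $r=2(R_0+1)\rho$. For $b\in\partial\Omega$, choose a linear function $A_b\le\gamma_\Omega$ with $A_b(b)=1$. This choice is unique for almost every $b$. Define
$$
\delta(b)=\sup_{B(b,2r)}(\gamma_\Omega-A_b),\qquad
\Xi=\{tb:\ b\in\partial\Omega,\ \tfrac12\le t\le1,\ t>1-\delta(b)\}.
$$
Then $|\Xi|\le C\int_{\partial\Omega}\delta$.

Let $\Delta_k(x)\ge0$ be the centered second difference of $\gamma_\Omega$ at $x$ in coordinate $k$, with step $2\sqrt d\,r$. For $t\in[1/2,1]$, the function $\gamma_\Omega-A_b$ is convex, nonnegative, positively homogeneous and zero at $tb$. Bounding it on $B(tb,2r)$ by its values at the vertices of the circumscribed cross-polytope gives $\delta(b)\le2\sum_k\Delta_k(tb)$. Averaging over $t$,
$$
|\Xi|\le C\sum_k\int_{[-R_0,R_0]^d}\Delta_k\le C\rho^2.
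$$
The last step holds because the integral of a second difference along a line telescopes, and $\gamma_\Omega$ is Lipschitz.

**The chain.** We may assume that $x=tb\notin\Omega_n\cup\Xi$. Let $\mathbb H=\{A_b\le t\}$. By homogeneity, $\gamma_\Omega\le t+\delta(b)\le1$ on $\mathbb H\cap B(x,r)$. So this set lies in $\Omega$. The segment $S=[x,(1-2\rho)x]$ lies in $\mathbb H$.

Let $V\subset\mathbb R^d$ be a closed Voronoi cell containing a point $\xi\in S$. The set $V\cap\mathbb H\cap B(\xi,\rho)$ lies in $V\cap\Omega$, so by (G1) it has diameter $o(\rho)$. By convexity, all of $V\cap\mathbb H$ lies in $\Omega\cap B(\xi,\rho)$.

In particular, $A_b$ attains its minimum over $V$ on a bounded face. From any vertex of $V$ in $\mathbb H$, edges along which $A_b$ decreases lead to that face, and the graph of the face is connected. So the vertices of $V$ in $\mathbb H$ form a nonempty set connected by Voronoi edges in $\Omega$.

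If two cells contain the same point of $S$, then $A_b$ is minimized over their common face at a common vertex in $\mathbb H$. Following $S$, we obtain a path of Voronoi edges in $\Omega\cap B(x,r)$. It runs from a vertex of the cell of $x$ to a vertex of a cell containing $(1-2\rho)x$. By (G1), the design point of this last cell lies in $\Omega_n$. The simplices dual to the path form the required chain. ∎

### B.4 Proof of Lemma 2

Work on $\mathcal E$. Let $N$ index all the design points in case (a), and those outside $\Xi$ in case (b).

Fix a cube containing $\Omega$. Let $\mathcal D_j$, $0\le j\le j_1$, consist of its half-open dyadic subcubes of side $s_j=2^{-j}s_0$ that meet $\Omega$. Choose $j_1$ so that $s_{j_1}/\rho$ lies between $10(R_0+1)$ and $20(R_0+1)$. Write $3Q$ for the closed cube concentric with $Q$ with three times its side. Define
$$
E_Q(u)=\min_{A\text{ affine}}\Big(\sum_{i\in N,\,x_i\in Q}(u(x_i)-A(x_i))^2\Big)^{1/2}.
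$$

**Step 1: a discrete Poincaré inequality.** We claim that for all $u\in\mathcal S_n$ and $j\le j_1$,
$$
\sum_{Q\in\mathcal D_j}E_Q(u)\le b_j\mathcal J(u),\qquad
b_j=C\sqrt n\,s_j^{2-d/2}\,1\{d\le3\}+Cn^{1-2/d}(\log n)^{1+d/2}. \tag{16}
$$
Each $Q\in\mathcal D_j$ contains at most $Cns_j^d$ design points. In case (a), if $Q$ contains a design point then $3Q\cap K$ is $s_j$-round. So (16) follows from the sup-norm form of (P) and bounded overlap.

In case (b), the set $Q^*=3Q\cap\Omega_n$ is $s_j$-round. Let $A_Q$ be a best affine approximation to $u$ in $L^1(Q^*)$. By (P) and (A), each child $Q'\in\mathcal D_{j+1}$ of $Q$ satisfies
$$
\sup_{Q'}|A_{Q'}-A_Q|\le Cs_j^{2-d}J(u;Q^*). \tag{17}
$$
By (G2), $\sum_{Q\in\mathcal D_j}J(u;Q^*)\le CJ^\circ(u)$.

For $Q\in\mathcal D_{j_1}$, let $Q^+$ be a concentric ball whose radius is a large multiple of $\rho$. Put
$$
\varepsilon_Q(u)=\rho\sum_{F\text{ retained},\ F\cap Q^+\ne\emptyset}\|[\nabla u]_F\| .
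$$
The clipping in (3) gives
$$
\sum_{Q\in\mathcal D_{j_1}}\varepsilon_Q(u)\le C\rho h^{1-d}J^\circ(u)=Cn^{1-2/d}(\log n)J^\circ(u). \tag{18}
$$

The simplices meeting the convex set $Q^+\cap\Omega_n$ are connected through facets that meet this set, and those facets are retained. Lemma 10 connects this family to a simplex at each $x_i\in Q$ with $i\in N$.

Across a facet $F$ meeting $Q^+$, the affine pieces of $u$ differ by at most $C\rho\|[\nabla u]_F\|$ on $Q^+$. Summing along a simple path, any two pieces from the enlarged family differ by at most $C\varepsilon_Q(u)$ on $Q^+$. Any one of them therefore approximates $u$ uniformly on $Q^*$ to this accuracy. By (A) and the choice of $A_Q$,
$$
\text{each of these pieces is within }C\varepsilon_Q(u)\text{ of }A_Q\text{ on }3Q. \tag{19}
$$
In particular, $|u(x_i)-A_Q(x_i)|\le C\varepsilon_Q(u)$ for $x_i\in Q$ with $i\in N$. Telescoping from level $j$ to level $j_1$ with (17) and (18) gives
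$$
\sum_{Q\in\mathcal D_j}E_Q(u)\le C\Big(\sum_{k=j}^{j_1}\sqrt n\,s_k^{2-d/2}+n^{1-2/d}(\log n)^{1+d/2}\Big)J^\circ(u).
$$
For $d\le3$ the sum is geometric. For $d\ge4$ it has $O(\log n)$ terms, each at most $Cn^{1-2/d}$. This proves (16).

**Step 2: an orthogonal decomposition.** Let $\mathcal A_Q\subset\mathbb R^n$ consist of the vectors that are affine on $\{x_i\in Q:i\in N\}$ and zero elsewhere. For $j<j_1$, let $W_Q$ be the orthogonal complement of $\mathcal A_Q$ in the sum of the spaces $\mathcal A_{Q'}$ of its children. For $j=j_1$, take the complement among all vectors supported on these points.

The spaces $W_Q$ are mutually orthogonal. Their dimensions are at most $C$ for $j<j_1$, and at most $C\log^dn$ for $j=j_1$. The complement $W_\emptyset$ of their sum has dimension at most $d+1+\#N^c$.

Let $\Pi_Q$ denote projection onto $W_Q$, so that $\|\Pi_Qu\|_2\le E_Q(u)$. Take weights $\pi_j\ge0$ with $\sum_j\pi_j\le1$. Applying (16) and maximizing separately over each $W_Q$ yields
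$$
n\mathcal Z\le\|\Pi_\emptyset z\|_2^2+\sum_{j\le j_1}\sum_{Q\in\mathcal D_j}(\|\Pi_Qz\|_2-t_j)_+^2,\qquad t_j=\frac{n\lambda\pi_j}{4b_j}. \tag{20}
$$
Given the design, each summand has expectation at most $\sigma^2\dim W_Q$. By Gaussian concentration, its expectation is at most $Ce^{-ct_j^2}$ once $t_j\ge2\sigma\sqrt{\dim W_Q}$.

**Step 3: choice of weights.** Suppose $d\le3$. Let $j_0\ge0$ be least with $\sqrt n\lambda\,2^{j_0(2-d/2)}\ge1$. Take $\pi_j=0$ for $j\le j_0$, and $\pi_j=\frac12(j-j_0)^{-2}$ otherwise. In both cases of the lemma, $\lambda n^{2/d}\ge n^c$ and $j_1-j_0\ge c\log n$. Hence
$$
t_j\ge c\min\{2^{(j-j_0)/2}(j-j_0)^{-2},\ n^c\}\qquad(j>j_0).
$$
Since $\#\mathcal D_j\le2^{jd}$, the double sum in (20) has expectation at most $C2^{j_0d}$. In case (a), $2^{j_0d}/n\le C(n\lambda_n)^{-2}=Cr_n$. In case (b), $2^{j_0d}/n\le C\psi_n$.

Suppose $d\ge4$. Take $\pi_j=1/(j_1+1)$. Then $t_j\ge c(\log n)^{1+d/2}$, and the double sum has expectation $o(1)$.

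Finally, in case (b) we have $\mathbb E\,\#N^c\le Cn\rho^2\le Cn\lambda^\circ_n$. ∎

### B.5 Proof of Theorem 3

Take $f$ from Lemma 7 with $w=\rho$, and use $g=1_{\mathcal E}If$ in (6). Since $\rho^2\le\lambda$, Lemmas 2(b) and 3 give
$$
\mathbb E\big[\|\tilde g_\lambda-f_0\|_n^2+\lambda J^\circ(\tilde g_\lambda)\big]\le C\lambda. \tag{21}
$$

For the population loss it suffices to work on $\mathcal E$, because this loss is at most $4$. Let $\bar f$ be $\tilde f_\lambda$ before truncation. For $Q\in\mathcal D_{j_1}$, define $A_Q$ as in B.4 with $u=\tilde g_\lambda$. Let $A'_Q$ be the affine Taylor polynomial of $f$ at the center of $Q$, and put
$$
\omega_Q=\varepsilon_Q(\tilde g_\lambda)+\rho^2\sup_{3Q}\|D^2f\| .
$$
If $x\in Q\cap\Omega$, its nearest point in $\Omega_n$ lies in $Q^*$. By (19), $\bar f-f$ is therefore within $C\omega_Q$ of $A_Q-A_Q'$ on $Q\cap\Omega$. The same holds for $\tilde g_\lambda-f$ on $Q^*$.

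By (A) and the definition of $\mathcal E$, every affine $A$ satisfies $\rho^d\sup_{3Q}A^2\le Cn^{-1}\sum_{x_i\in Q^*}A(x_i)^2$. It follows that
$$
\int_{Q\cap\Omega}\min\{|\bar f-f|,2\}^2\le\frac Cn\sum_{x_i\in Q^*}(\tilde g_\lambda-f)^2(x_i)+C\rho^d\omega_Q .
$$
Here we used $\omega_Q^2\le\omega_Q$ when $\omega_Q\le1$. When $\omega_Q>1$ the bound is trivial.

We have $|\tilde f_\lambda-f_0|\le\min\{|\bar f-f|,2\}+|f-f_0|$. Summing over $Q$, and using (18) and Lemma 7,
$$
\|\tilde f_\lambda-f_0\|_{L^2(P)}^2\le C\Big(\|\tilde g_\lambda-f\|_n^2+n^{-2/d}(\log n)^{d+1}J^\circ(\tilde g_\lambda)+\rho^2\Big).
$$
By (21), the right side has expectation at most $C\lambda$. ∎

## Appendix C. Proofs of the lower bounds

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. By *bumps of radius $s$* we mean translates $\varphi_k$ of $\varphi(\cdot/s)$ with disjoint supports in $B(0,r_0)$.

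### C.1 Proof of Proposition 1

Take $m$ bumps of radius $s$, and let $f_0=a\sum_k\tau_k\varphi_k$ with independent fair bits $\tau_k$. Then $J(f_0;\Omega)\le Cmas^{d-2}$. For $d\le3$, choose $s=n^{-1/(4+d)}$, $a=s^2$ and $m=\lfloor cs^{-d}\rfloor$. For $d\ge4$, choose $s=n^{-1/d}$, $a=1$ and $m=\lfloor cs^{2-d}\rfloor$. In both cases $f_0\in\mathcal F$ and $na^2s^d=1$.

Given the design, the bits form independent Gaussian testing problems, with squared separations $a^2\sum_i\varphi_k(x_i)^2$. Each of these lies in $[c,C]$ with probability at least $c$. When it does, the bit is misidentified with probability at least $c$, and so contributes at least $c/n$ to the Bayes risk in either loss. The total is at least $cm/n\ge c\psi_n$. ∎

### C.2 Proof of Lemma 5

Take $m\asymp s^{-d}$ bumps of radius $s$. On $\mathcal E$, the gradient of $I\varphi_k$ jumps only across facets in $\Omega_n$, so $J(I\varphi_k)\le J^\circ(I\varphi_k)$. By Lemma 3 and Markov's inequality, $\sum_kJ(I\varphi_k)\le C_\beta s^{-2}$ with probability at least $1-\beta/2$.

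Let $u=\sum_k\operatorname{sign}(\langle z,\varphi_k\rangle_n)I\varphi_k$, so that $\|u\|_n\le1$. Given a design in $\mathcal E$, the variables $\langle z,\varphi_k\rangle_n$ are independent centered Gaussians with variances at least $cs^d/n$. Hence $\langle z,u\rangle_n\ge c(ns^d)^{-1/2}$ with probability tending to one.

Optimality in (2) gives $2|\langle y-\hat g_\lambda,u\rangle_n|\le\lambda J(u)$ for every $\lambda$. Therefore
$$
\|\hat g_\lambda-f_0\|_n\ge\langle z,u\rangle_n-\langle y-\hat g_\lambda,u\rangle_n\ge c(ns^d)^{-1/2}-C_\beta\lambda s^{-2}.\qquad∎
$$

### C.3 Proof of Lemma 6

For $x\in F'$, let $u_x(t)=u(x+t\nu)$ on $[0,c_1]$. By Fubini's theorem, $\int_{F'}\operatorname{TV}(u_x')\,dx\le L/c_1$. So $\operatorname{TV}(u_x')\le2L/(c_1|F'|)$ on at least half of $F'$.

Let $\delta$ be a sufficiently small multiple of $|F'|/L$. For each such $x$, the function $u_x$ is within $\alpha/4$ of its tangent at $0$ throughout $[0,\delta]$. By (A), this tangent has absolute value at least $\alpha/2$ on a quarter of $[0,\delta]$. Integrating over $x$ proves the claim. ∎

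### C.4 Proof of Theorem 1(b)

Write $\ell=\ell_n$, and let $w$ be as in (8).

**Step 1: a long hull edge.** Let $[b,b']$ be a chord of length $\ell$ cutting off a cap $\mathcal C$ of area $1/n$. Let $\xi$ be a point of $\mathcal C$ farthest from the line of the chord, and let $\Delta=\operatorname{conv}(\xi,b,b')$. By (7), $|\Delta|\ge1/(4n)$.

The depth of the cap is at most $2/(n\ell)=o(\ell)$. So the segment $[\xi,0]$ crosses the chord within distance $o(\ell)$ of $\xi$. In particular, $\xi$ is within $\ell$ of the midpoint of the chord, and $\Delta\subset B(b,2\ell)$.

Use affine coordinates $(t_1,t_2)$ in which $\xi=(0,0)$ and the chord has endpoints $(\pm1,1)$. By convexity,
$$
\Omega\setminus\mathcal C\subset\{t_2\ge\max(1,|t_1|)\}.
$$
In these coordinates, take the discs of radius $1/100$ centered at $(\pm1/4,1/2)$. Each has $P$-measure at least $c/n$. So with probability at least some $c_*>0$, the cap contains exactly two design points, one in each disc.

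The line through these points passes strictly below $\Omega\setminus\mathcal C$. They therefore span an edge $e\subset\Delta$ of $K$. In the original coordinates, $\ell/5\le|e|\le2\ell$.

Set $f_0(x)=\chi((x-b)/\ell)$. Here $\chi$ is smooth and compactly supported, equals $c_0\|x\|^2$ on $B(0,2)$, and has $\|\chi\|_\infty\le1$ and $J(\chi;\mathbb R^2)\le1$. In the plane $J$ is scale invariant, so $f_0\in\mathcal F$. If $\partial\Omega$ contains a segment, then $\ell\asymp1$ by (4), and we may take $f_0=c_0\|x\|^2$ instead. In either case, $f_0$ is quadratic along $e$, with second derivative of order $\ell^{-2}$.

**Step 2: $\lambda\le\lambda_n$.** Apply Lemma 5 with $\beta=c_*/4$ and $s^{-2}=\epsilon nr_n$, where $\epsilon$ is a small constant. This is allowed since $cn^{-2/3}\le r_n\le Cn^{-2/5}$. As $n\lambda_n=r_n^{-1/2}$, we get
$$
\|\hat g_\lambda-f_0\|_n\ge(c\sqrt\epsilon-C\epsilon)\sqrt{r_n}\ge c\sqrt{r_n}\qquad\text{for all }\lambda\le\lambda_n.
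$$

**Step 3: $\lambda\ge\lambda_n$.** The penalty $J(\hat g_\lambda)$ is nonincreasing in $\lambda$. By part (a), Markov's inequality and (8), with probability at least $1-c_*/4$ the function $u=\hat g_\lambda-f_0$ satisfies
$$
J(u;K)\le L:=C\ell/w\qquad\text{for all }\lambda\ge\lambda_n.
$$
Intersect this event with $\mathcal E$ and the events of Steps 1 and 2. The intersection has probability at least $c_*/4$.

Since $\hat g_\lambda$ is affine on $e$, the function $u$ is quadratic there, with second derivative of order $\ell^{-2}$. So $|u|\ge\alpha$ on at least half of the middle third of $e$, for a constant $\alpha>0$. Apply Lemma 6 to this set, with $\nu$ pointing from the midpoint of $e$ to the origin. It shows that $\{x\in K:|u(x)|\ge\alpha/4\}$ has area at least $c\ell w$.

In a tiling by squares $Q$ of side $\rho$, at least $c\ell w/\rho^2$ squares meet this set. By (P) and bounded overlap, for all but $CL$ of them, $u$ is within $\alpha/32$ of an affine function on $3Q\cap K$. Since $\rho=o(w)$, we have $L=o(\ell w/\rho^2)$.

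For each remaining square, (A) gives a disc of radius $c\rho$ in $3Q\cap K$ on which $|u|\ge\alpha/16$. On $\mathcal E$ this disc contains at least $cn\rho^2$ design points. The discs have bounded overlap, so $\|u\|_n^2\ge c\ell w=cr_n$. ∎

### C.5 Proof of Corollary 1

By Theorem 1, the risk is $O(n^{-2/3})$ if and only if $\ell_n=O(n^{-1/3})$. Strong convexity implies this bound. Conversely, assume the bound. Applying (4) with $n=\lfloor1/v\rfloor$ shows that a chord cutting off small area $v>0$ has length $O(v^{1/3})$. Letting $n\to\infty$ covers $v=0$, and larger $v$ are trivial.

If $\partial\Omega$ contains a segment, then $\ell_n\asymp1$ by (4).

For the $\ell_q$ ball, Clarkson's inequality puts the midpoint of a chord of length $t$ at distance at least $ct^q$ from the boundary. The chord thus cuts off area at least $ct^{q+1}$. Chords perpendicular to a coordinate axis attain this order, so $\ell_n\asymp n^{-1/(q+1)}$. ∎

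### C.6 Proof of Theorem 2

Let $t(x)$ be the last coordinate of $x$ plus one, that is, its height above the bottom face of the cube. Let $W=[-\frac12,\frac12]^{d-1}\times[-1,-\frac12]$.

**Step 1: a large hull facet.** Fix a simplex in $[-\frac14,\frac14]^{d-1}$ with $0$ in its interior, and small balls around its $d$ vertices. Fix a small $\epsilon>0$. With probability at least some $c_*>0$, the slab $\{t\le1/n\}$ contains exactly $d$ design points, one above each ball, at heights at most $\epsilon/n$.

If $\epsilon$ is small enough, the hyperplane through these points has height below $1/n$ over the whole face. They therefore span a facet $F$ of $K$, whose projection contains a fixed ball around $0$.

Every $g\in\mathcal S_n$ is affine on $F$. Hence $|g-f_0|\ge\alpha$ on a fixed fraction of the central part of $F$, for a constant $\alpha>0$. On $\mathcal E$ we have $\operatorname{conv}(F,0)\subset K$, so Lemma 6 applies with vertical $\nu$. It gives
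$$
\big|\{x\in W\cap K:\ |g-f_0|\ge\alpha/4\}\big|\ge\frac c{1+J(g)}. \tag{22}
$$

**Step 2: passage to the design points.** By the $\varepsilon$-net theorem for balls (Haussler and Welzl, 1987), with probability tending to one every empty open ball $B$ satisfies $|B\cap\Omega|\le C(\log n)/n$. We claim that on this event, whenever $x\in W$ lies in a simplex with vertex $v$,
$$
\|x-v\|^{d-1}\min\{\|x-v\|,t(x)\}\le C(\log n)/n. \tag{23}
$$

Let $B$ be the closed circumball of the simplex. Suppose first that its center has $t\ge0$. Then $B\cap\{t\ge0\}$ is convex and contains $x$ and a half-ball. Shrinking it toward $x$ to diameter at most $1/2$ gives a subset of $B\cap\Omega$ of volume at least $c\|x-v\|^d$.

Otherwise, $B\cap\{t\ge0\}$ is a cap whose base has diameter at least $\|x-v\|$ and contains the vertical projection of $x$. Shrink the base toward this projection to diameter at most $1/2$, and form the cone with apex $x$. This cone lies in $B\cap\Omega$ and has volume at least $c\|x-v\|^{d-1}t(x)$. This proves (23).

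Integrating (23) shows that the simplices at any one vertex cover volume at most $C(\log n)^2/n$ in $W$. By Jensen's inequality on each simplex,
$$
\int_{W\cap K}(g-If_0)^2\le C(\log n)^2\|g-f_0\|_n^2 .
$$
Also by (23), $If_0-f_0=o(1)$ uniformly on the part of $W\cap K$ where $t\ge(\log n)^2/n$. Combining these two facts with (22) gives, for all $g\in\mathcal S_n$,
$$
(1+J(g))\big(\|g-f_0\|_n^2+n^{-1}\big)\ge c(\log n)^{-2}. \tag{24}
$$

**Step 3: conclusion.** Let $\lambda_0=c\rho^2(\log n)^{-d/2}$ with $c$ small. Lemma 5, with $s=\rho$ and $\beta=c_*/4$, gives squared error at least $c(\log n)^{-d}$ for all $\lambda\le\lambda_0$.

For $\lambda\ge\lambda_0$, write $u=\hat g_\lambda-f_0$ and $\mathcal R=\|u\|_n^2+n^{-1}$. With probability at least $1-c_*/4$, both $\|z\|_n\le C$ and $|\langle z,f_0\rangle_n|\le Cn^{-1/2}$. Optimality of $\hat g_\lambda$ among its scalar multiples then gives
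$$
\lambda J(\hat g_\lambda)=2\langle y-\hat g_\lambda,\hat g_\lambda\rangle_n=2\langle z-u,f_0+u\rangle_n\le C\sqrt{\mathcal R}.
$$
By (24), $\mathcal R+\mathcal R^{3/2}/\lambda_0\ge c(\log n)^{-2}$. Hence
$$
\mathcal R\ge c\big(\lambda_0/\log^2n\big)^{2/3}\ge c\,n^{-4/(3d)}(\log n)^{-d/3}.
$$
The right side is much larger than $1/n$, so the same bound holds for $\|u\|_n^2$. All the events used hold together with probability at least $c_*/4$. ∎
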